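\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\wt}{\operatorname{wt}}

\title{Consistent Causal Inference from Time Series with\\
Linearly Many Unknown Changes of Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PC algorithm and its time-aware extension are known to be consistent for
stationary mixing time series. In this paper, we consider a single time series
whose causal mechanisms may all be replaced, arbitrarily and at unknown times,
provided that each regime lasts at least $L$ steps. Here $L$ is fixed as the
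series grows, so that in general no mechanism and no change point can be
estimated. We show that the causal graph can still be recovered. For
contemporaneous interactions, $L=4$ suffices, for any number of variables and
without a parametric model. With $L=3$ no estimator is consistent, even if the
change points are revealed. For Gaussian data we give a finite-sample guarantee
that is logarithmic in the dimension. For Markov time series on $N$ states, with
both lagged and contemporaneous interactions, PC and Time-Aware PC can be made
consistent when $L=8N$, and the order $N$ is necessary for the PC target. For
nonlinear first-order autoregressions, discrete or continuous, $L=26$ suffices
in every dimension. The tests use signed votes over short windows, in which the
contributions of the unknown change points cancel exactly.
\end{abstract}

\section{Introduction}

Causal relations among variables are commonly described by a directed acyclic
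graph (DAG). Conditional independence determines the DAG up to its completed
partially directed acyclic graph (CPDAG), which the PC algorithm computes from a
sequence of tests \cite{sgs,meekrules}. The algorithm is consistent for
independent and identically distributed Gaussian samples, also in high
dimensions \cite{kb}.

Biswas and Mukherjee \cite{bm} studied the consistency of PC, and of the
Time-Aware PC algorithm of \cite{bs}, for stationary mixing time series. Since
recordings are seldom stationary, they also described a variant that runs the
algorithm on short windows and keeps the edges that occur often. This variant
performs best in most of their experiments, but it is not covered by their
theorems. It raises a basic question: \emph{for how long must the mechanisms of
a time series stay fixed for its causal graph to be learnable?}

Existing methods for non-stationary data follow one of two routes. The first
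needs many observations from each mechanism, or from nearby ones. The mechanisms
may be smooth or estimable functions of time \cite{cdnod,dgcm}, or there may be
a few long or recurring regimes \cite{saggioro,gao,spacetime}. The second route
models the changes. Huang et al.\ \cite{ssm} let the coefficients follow
autoregressions. Guo et al.\ \cite{guo} need only two samples per environment,
but the environments must be known and the mechanisms of different variables
must be drawn independently.

In this paper we assume only that each regime lasts at least $L$ steps, for a
constant $L$. A series of length $n$ may then contain about $n/L$ different
mechanisms, which are incidental parameters in the sense of Neyman and Scott
\cite{ns}. Moreover, a fixed fraction of all windows straddle a change point,
and these windows show dependence that no regime has. Equivalently, a hidden
exogenous process may confound all the variables in an arbitrary way, as long as
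it holds each value for $L$ steps. To our knowledge, no consistent method was
known in this setting. We prove the following.

\begin{center}
\begin{tabular}{llll}
\hline
Interactions & Consistent if & Impossible if & Theorems\\
\hline
Contemporaneous, nonparametric & $L\ge4$ & $L\le3$
 & \ref{thm:four}, \ref{thm:three}\\
Lagged and contemporaneous, $N$ states & $L\ge8N$ & $L\le N/4-3$ (PC target)
 & \ref{thm:tpc}, \ref{thm:lower}\\
Lag one, nonparametric & $L\ge26$ & & \ref{thm:lagone}\\
\hline
\end{tabular}
\end{center}

\noindent
In addition, Theorem \ref{thm:gauss} gives a high-dimensional guarantee of the
type in \cite{kb} for Gaussian data whose means and covariances change every few
steps.

Several ingredients have precedents. For a piecewise constant mean observed in
noise, M\"uller and Stadtm\"uller \cite{ms} compared differences at several lags
to estimate the sum of the squared jumps. Hao, Niu and Xiao \cite{hnx} combined
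lags to remove the bias that frequent jumps cause in variance estimation. Lemma
\ref{lem:vote} extends this cancellation to arbitrary statistics of a window,
and Lemma \ref{lem:jump} extends it to Markov chains out of equilibrium.
Four-sample estimators of conditional dependence are used for identically
distributed data in \cite{cdks,nbw}. Cycle expansions of stationary laws
\cite{kal} and the exchange of excursions of a homogeneous chain \cite{df} are
classical.

\section{Causal Structure Learning under Changing Mechanisms}

We use DAGs, d-separation and CPDAGs as in \cite{sgs}. Each variable takes
values in $\mathbb R$ or in a finite subset of $\mathbb R$, and densities refer
to Lebesgue or counting measure accordingly. On any product of such spaces,
$\nu$ denotes the product of standard normal laws on the real coordinates and
uniform laws on the finite ones. The letter $C$ denotes constants that do not
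depend on $n$ or $t$.

\subsection{Conditions for Causal Inference}

A \emph{statement} $\sigma=(i,j\mid\bm k)$ asserts that $X_i$ and $X_j$ are
independent given $X_{\bm k}$. If $(X_i,X_j,X_{\bm k})$ has a bounded continuous
density $f$ under $P$, put
\begin{equation}\label{eq:mu}
\mu_\sigma(P)=\int\big\{f(x,y,z)f(x',y',z)-f(x,y',z)f(x',y,z)\big\}^2
\,d\nu(x,x',y,y',z).
\end{equation}
This vanishes exactly when every slice $f(\cdot,\cdot,z)$ has rank at most one,
that is, when $\sigma$ holds.

\begin{definition}[Persistence]
The \emph{regimes} of a sequence indexed by $t\ge1$ are the maximal intervals on
which it is constant. The sequence is \emph{$L$-persistent} if every regime
contains at least $L$ times.
\end{definition}

\begin{definition}[Faithfulness on average]
A sequence of laws $(P_t)$ is \emph{faithful on average} to a DAG $G$ if the
following holds for every $\sigma=(i,j\mid\bm k)$. If $\bm k$ d-separates $i$
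and $j$, then $\mu_\sigma(P_t)=0$ for all $t$. Otherwise
$\liminf_n n^{-1}\sum_{t\le n}\mu_\sigma(P_t)>0$.
\end{definition}

For a constant sequence this is ordinary faithfulness. In general, an effect may
change sign, or be absent from most regimes. All sequences of mechanisms below
are deterministic and unknown. Random mechanisms that are independent of the
noise are covered by conditioning on them.

\subsection{Estimation of the CPDAG}

We call an estimator or a test \emph{strongly consistent} if, almost surely, it
is correct for all large $n$. Given correct d-separation answers, PC returns the
CPDAG \cite{sgs,meekrules}. There are finitely many statements. So, as in
\cite{kb,bm}, it is enough to construct a strongly consistent test for each
statement. Our negative results use the following observation.

\begin{lemma}\label{lem:mix}
Suppose that two priors on sequences of mechanisms induce the same law of the
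data. Suppose that each is supported on a given model, the first on sequences
with CPDAG $G_0$ and the second on sequences with CPDAG $G_1\ne G_0$. Then no
estimator is consistent in probability throughout the model.
\end{lemma}

\begin{proof}
Otherwise, dominated convergence gives both $\pr(\hat G_n=G_0)\to1$ and
$\pr(\hat G_n=G_1)\to1$ under the common law.
\end{proof}

\section{Consistency of the PC Algorithm from Short Regimes}

In this section $\bm X_1,\bm X_2,\ldots$ are independent $p$-variate vectors
with laws $P_1,P_2,\ldots$. We first show why ordinary voting does not suffice.

\begin{example}[Ordinary voting]
Let $p=2$. On every window of length $m\le L$, report an edge if the absolute
sample correlation exceeds a fixed critical value. Let $\alpha\in(0,1)$ be the
level of this test. Take $\bm X_t\sim N(\pm(A,A),I)$, with the sign alternating
every $L$ steps, so that no regime has an edge. As $A\to\infty$, the long-run
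frequency of the edge tends to $\alpha+(1-\alpha)(m-1)/L\in(\alpha,1)$. For
large $A$, the same frequency therefore arises from an i.i.d.\ Gaussian pair
with a suitable nonzero correlation. No cutoff on the limiting frequency is
correct for both series.
\end{example}

\subsection{The Signed Voting Framework}

Let $h$ be a bounded measurable function of $m$ observations, and put
$\Phi_h(P)=\int h\,dP^{\otimes m}$. For instance, $h$ may indicate that some
algorithm, run on a window, reports a given edge. Define the \emph{signed vote}
\begin{equation}\label{eq:vote}
V_t(h)=\sum_{a=0}^{m-1}h(\bm X_{t-a},\ldots,\bm X_{t+m-1-a})
-\sum_{a=1}^{m-1}h(\bm X_{t-a},\ldots,\bm X_{t-1},\bm X_{t+1},\ldots,\bm X_{t+m-a}).
\end{equation}
The $m$ windows that contain $t$ vote positively. The $m-1$ windows that skip
over $t$ vote negatively.

\begin{lemma}\label{lem:vote}
If the regime containing $t$ has length at least $m$, then
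$\e V_t(h)=\Phi_h(P_t)$.
\end{lemma}

\begin{proof}
Let $A_a$ and $A_a'$ be the expectations of the $a$-th terms of the two sums.
Choose $a^*$ such that the window $\{t-a^*,\ldots,t+m-1-a^*\}$ lies in the
regime of $t$.

If $1\le a\le a^*$, the arguments of $A'_a$ and of $A_{a-1}$ both have law
$P_t^{\otimes a}\otimes P_{t+1}\otimes\cdots\otimes P_{t+m-a}$. Hence
$A'_a=A_{a-1}$. If $a>a^*$, the arguments of $A_a'$ and of $A_a$ both have law
$P_{t-a}\otimes\cdots\otimes P_{t-1}\otimes P_t^{\otimes(m-a)}$. Hence
$A_a'=A_a$. All terms cancel except $A_{a^*}=\Phi_h(P_t)$.
\end{proof}

Put $\hat\mu_n(h)=n^{-1}\sum_{t=m}^{n-m+1}V_t(h)$. Each $V_t(h)$ involves $2m-1$
consecutive observations and is bounded by $(2m-1)\|h\|_\infty$. For an
$m$-persistent sequence, Lemmas \ref{lem:vote} and \ref{lem:azuma} give
\begin{equation}\label{eq:conc}
\pr\Big(\Big|\hat\mu_n(h)-\frac1n\sum_{t=m}^{n-m+1}\Phi_h(P_t)\Big|\ge\epsilon\Big)
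\le2\exp\Big(-\frac{n\epsilon^2}{16m^3\|h\|_\infty^2}\Big).
\end{equation}

\subsection{Consistent Tests for Conditional Dependence}

\subsubsection{The Gaussian Case}

For $\sigma=(i,j\mid\bm k)$, take $m=|\bm k|+3$ and $h_\sigma=2r^2-1$. Here $r$
is the sample partial correlation of $i$ and $j$ given $\bm k$ in the $m$
observations. Set $h_\sigma=0$ on the null set where $r$ is undefined. Write
$\rho_t(\sigma)$ for the partial correlation under $P_t$.

\begin{theorem}\label{thm:gauss}
Let $G$ have maximum degree at most $q$. Let $(P_t)$ be a $(q+3)$-persistent
sequence of nonsingular Gaussian laws, each Markov to $G$. Suppose that
$n^{-1}\sum_{t\le n}\rho_t(\sigma)^2\ge c^2$ for every statement with
$|\bm k|\le q$ that is not a d-separation, and that $nc^2\ge8(q+3)$. Run PC,
rejecting $\sigma$ when $\hat\mu_n(h_\sigma)>c^2/4$. Then
\[
\pr(\hat G_{CPDAG,n}\ne G_{CPDAG})\le
2p^{q+2}\exp\Big(-\frac{nc^4}{1024(q+3)^3}\Big).
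\]
\end{theorem}

The bound does not involve the means, the variances, or the number and sizes of
the changes.

\begin{proof}
Under $P^{\otimes m}$, the residual sum-of-products matrix is Wishart with
$m-1-|\bm k|=2$ degrees of freedom \cite[Section 5.3]{muirhead}. Thus $r$ is
distributed as the cosine of the angle between jointly Gaussian standard vectors
$\zeta_1,\zeta_2\in\mathbb R^2$ with cross-covariance $\rho I$, where $\rho$ is
the partial correlation.

Identify $\mathbb R^2$ with $\mathbb C$ and let $g(\zeta)=\zeta^2/|\zeta|^2$.
Then $2r^2-1=\operatorname{Re}g(\zeta_1)\overline{g(\zeta_2)}$. Mehler's formula
gives $\Phi_{h_\sigma}(P)=\sum_d\rho^d\|g_d\|^2$, where $g_d$ is the Hermite
component of $g$ of degree $d$. Since $g$ is even and has mean zero, only even
$d\ge2$ contribute. Also,
\[
\|g_2\|^2\ge\frac{|\e g(\zeta_1)\bar\zeta_1^2|^2}{\e|\zeta_1|^4}
=\frac{(\e|\zeta_1|^2)^2}{\e|\zeta_1|^4}=\frac12 .
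\]
So $\Phi_{h_\sigma}(P)\ge\rho^2/2$, and $\Phi_{h_\sigma}(P)=0$ when $\rho=0$.

The centering in \eqref{eq:conc} is therefore $0$ for a d-separation. For the
other statements with $|\bm k|\le q$ it is at least $c^2/2-m/n\ge3c^2/8$. Apply
\eqref{eq:conc} with $\epsilon=c^2/8$ to the at most $p^{q+2}$ statements with
$|\bm k|\le q$. If all these tests are correct, PC has found the skeleton by
level $q$, because non-adjacent nodes are separated by the parents of one of
them. It then stops testing and returns $G_{CPDAG}$.
\end{proof}

\begin{remark}
The dependence on $nc^4$ is optimal for bounded regimes. Take a bivariate normal
series with standard marginals. Give it correlation $\pm c$, with independent
fair signs on blocks of a fixed length $L$ dividing $n$. Its $\chi^2$-divergence
from the uncorrelated series is
$\{[(1-c^2)^{-L}+(1+c^2)^{-L}]/2\}^{n/L}-1$. This tends to $0$ if $nc^4\to0$.
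\end{remark}

\subsubsection{The Non-Gaussian Case}

We now fix $p$ and assume the following conditions.
\begin{enumerate}
\item[(A.1)] $(P_t)$ is $4$-persistent.
\item[(A.2)] For some $M<\infty$ and $\beta\in(0,1]$, every subvector of every
$\bm X_t$ has a density that is bounded by $M$ and is $\beta$-H\"older, with
constant $M$, in its real coordinates.
\item[(A.3)] $(P_t)$ is faithful on average to a DAG $G$.
\end{enumerate}
Condition (A.2) holds automatically for finite-valued data, and $M$ and $\beta$
need not be known. See \cite{sp,sutherland} for the obstacles to testing
conditional independence without regularity.

Divide each real coordinate into intervals of length $1/J_n$, where
$J_n=\lceil e^{\sqrt{\log n}}\rceil$. Divide each finite coordinate into
singletons. For a point $\xi$, let $e_\xi$ be the indicator of the cell of $\xi$
divided by the volume of that cell, so that $0\le e_\xi\le J_n^p$. For a
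statement $\sigma$, apply these functions to the coordinates $(i,j,\bm k)$ and
put
\begin{align*}
D(\bm X_1,\bm X_2)&=e_{(x,y,z)}(\bm X_1)\,e_{(x',y',z)}(\bm X_2)
-e_{(x,y',z)}(\bm X_1)\,e_{(x',y,z)}(\bm X_2),\\
h_{\sigma,n}(\bm X_1,\ldots,\bm X_4)&=\int D(\bm X_1,\bm X_2)\,D(\bm X_3,\bm X_4)
\,d\nu(x,x',y,y',z).
\end{align*}

\begin{theorem}\label{thm:four}
Under (A.1)--(A.3), the PC algorithm that rejects $\sigma$ when
$\hat\mu_n(h_{\sigma,n})>1/\log n$ is strongly consistent for $G_{CPDAG}$.
\end{theorem}

\begin{proof}
By Fubini's theorem, $\Phi_{h_{\sigma,n}}(P)$ is \eqref{eq:mu} with $f$ replaced
by its cell averages. So (A.2) gives
$|\Phi_{h_{\sigma,n}}(P_t)-\mu_\sigma(P_t)|\le CJ_n^{-\beta}$. Moreover
$\|h_{\sigma,n}\|_\infty\le J_n^{4p}=n^{o(1)}$, so the bound \eqref{eq:conc}
with $\epsilon=n^{-1/3}$ is summable. By the Borel--Cantelli lemma, almost
surely,
\[
\hat\mu_n(h_{\sigma,n})=\frac1n\sum_{t\le n}\mu_\sigma(P_t)+O(J_n^{-\beta}+n^{-1/3}).
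\]
The error is $o(1/\log n)$. By (A.3), each test is eventually correct.
\end{proof}

\begin{remark}[Gradual drift]
Suppose the actual densities of subvectors are bounded by $M$ and lie within
$\epsilon_t$, in supremum norm, of those of a sequence satisfying (A.1)--(A.3).
The mean of $V_t$ is multilinear in the cell averages, so it moves by at most
$C\sum_{|s-t|\le3}\epsilon_s$. Theorem \ref{thm:four} therefore still holds if
$\sum_{t\le n}\epsilon_t=o(n/\log n)$. This allows slow drift between the jumps,
and occasional shorter regimes.
\end{remark}

\subsection{Three Samples per Regime Do Not Suffice}

\begin{theorem}\label{thm:three}
If $4$ is replaced by $3$ in (A.1), no estimator of $G_{CPDAG}$ is consistent in
probability. This holds already for two binary variables, with known change
points and with every $P_t$ faithful to $G$.
\end{theorem}

\begin{proof}
For an angle $\omega$, define a law on $\{-1,1\}^2$ by
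\[
P^\omega(x,y)=\tfrac14\big(1+\tfrac12x\cos\omega+\tfrac12y\sin\omega\big).
\]
It is a product law for $\omega\in\Omega_0=\{0,\pi/2,\pi,3\pi/2\}$. Its
covariance is $\pm1/8$ for $\omega\in\Omega_1=\Omega_0+\pi/4$.

The probability of any three observations under $(P^\omega)^{\otimes3}$ is a
trigonometric polynomial in $\omega$ of degree at most $3$. Its average over
four equally spaced angles equals its constant term. The averages over
$\Omega_0$ and $\Omega_1$ therefore agree. Draw $\omega$ independently for each
block of three times, uniformly from $\Omega_0$ under the first prior and from
$\Omega_1$ under the second. Lemma \ref{lem:mix} applies, with the empty graph
and the graph with one edge.
\end{proof}

\section{The Time-Aware PC Algorithm}\label{sec:tpc}

Lagged effects defeat Lemma \ref{lem:vote}. Observations within a regime are now
dependent. They are not even identically distributed, because each regime starts
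from the state left by the previous one.

Let $\bm X_t$ take values in a finite product set $\mathcal X$ and be Markov of
order at most $\tau$. The state $S_t=(\bm X_{t-\tau+1},\ldots,\bm X_t)$ has
$N=|\mathcal X|^\tau$ possible values. A value $e=(x_0,\ldots,x_\tau)$ of the
window $\bm\chi_t=(\bm X_{t-\tau},\ldots,\bm X_t)$ is an arc of the de Bruijn
graph, from the state $(x_0,\ldots,x_{\tau-1})$ to the state
$(x_1,\ldots,x_\tau)$.

A \emph{mechanism} $\theta$ assigns a positive transition probability
$\theta(e)$ to each arc. Let $T_\theta$ be its $N\times N$ transition matrix and
$\pi_\theta$ its stationary law. For an arc $e$ leaving $s$, put
$P_\theta(e)=\pi_\theta(s)\theta(e)$. This is the law that the window would have
if the mechanism were left to run forever. The transition from $S_{t-1}$ to
$S_t$, called \emph{step} $t$, uses the mechanism $\theta_t$. We observe
$S_0,\ldots,S_n$, where the law of $S_0$ is arbitrary, and assume the following.
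\begin{enumerate}
\item[(B.1)] $(\theta_t)$ is $8N$-persistent.
\item[(B.2)] $\theta_t(e)\ge\kappa$ for all $t$ and $e$, for some unknown
$\kappa>0$.
\item[(B.3)] On a given set $W$ of coordinates of the window, the marginals of
$(P_{\theta_t})$ are faithful on average to a DAG $G$.
\end{enumerate}
When $W$ is a single time slice, $G_{CPDAG}$ is the target of the PC algorithm
in \cite{bm}. When $W$ is the whole window, it is the target of Time-Aware PC,
which then merges the nodes of each variable to form the rolled graph.

\subsection{Statistics That Ignore the Initial State}

For a multiset $\mathcal C$ of arcs, write
$\theta^{\mathcal C}=\prod_{e\in\mathcal C}\theta(e)$. Fix a Hamiltonian cycle
$\Gamma$ of the de Bruijn graph, that is, a de Bruijn sequence. Let
$Z(\theta)=\prod_{\lambda\ne1}(1-\lambda)>0$, where $\lambda$ ranges over the
eigenvalues of $T_\theta$ with multiplicity. For a homogeneous polynomial $Q$ of
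degree $d\in\{1,2,3\}$ in the window probabilities, put
\[
f_Q(\theta)=\theta^\Gamma Z(\theta)^d\,Q(P_\theta).
\]
Throughout this section, $w=4N$.

\begin{lemma}\label{lem:cycle}
The function $f_Q$ is a polynomial in $\theta$. There is a function $B$ of $w+1$
consecutive states such that, for every mechanism $\theta$, the matrix
\[
K_\theta(s,s')=\e_\theta\big[B(S_0,\ldots,S_w)\bm1\{S_w=s'\}\mid S_0=s\big]
\]
satisfies $K_\theta\bm1=f_Q(\theta)\bm1$ and
$K_\theta T_\theta=T_\theta K_\theta$.
\end{lemma}

\begin{proof}
For arbitrary arc weights,
$\det(I-T_\theta)=\sum_{\mathcal C}(-1)^{\#\mathcal C}\theta^{\mathcal C}$. The
sum is over families $\mathcal C$ of vertex-disjoint simple cycles, loops
included, and $\#\mathcal C$ is the number of cycles. Differentiating in the
weight of an arc $e$ from $s$ to $s'$ gives
\[
\theta(e)\operatorname{adj}(I-T_\theta)(s',s)
=\sum_{\mathcal C\ni e}(-1)^{\#\mathcal C-1}\theta^{\mathcal C}.
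\]
For a mechanism, $T_\theta$ is stochastic and irreducible. The columns and rows
of $\operatorname{adj}(I-T_\theta)$ lie in the right and left kernels of
$I-T_\theta$, and its trace is $Z(\theta)$. So this matrix equals
$Z(\theta)\bm1\pi_\theta^\top$, and the left side above is
$Z(\theta)P_\theta(e)$.

It follows that $f_Q(\theta)=\sum_\gamma c_\gamma\theta^\gamma$ with fixed
coefficients $c_\gamma$. Each multiset
$\gamma=\Gamma+\mathcal C_1+\cdots+\mathcal C_d$ has $|\gamma|\le w$ arcs. It is
connected, visits every state, and has equal in-degree and out-degree at each
state. Hence it has an Eulerian circuit starting at any state $s$. Fix one such
circuit for each $s$.

Let $B_\gamma$ indicate that the first $|\gamma|$ steps follow the circuit fixed
for $S_0$. Whatever $S_0$ is, this event has probability $\theta^\gamma$ and
returns the chain to $S_0$. The matrix associated with $B_\gamma$ is therefore
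$\theta^\gamma T_\theta^{\,w-|\gamma|}$. Take $B=\sum_\gamma c_\gamma B_\gamma$.
\end{proof}

Write $B_t=B(S_t,\ldots,S_{t+w})$ and $f_t=f_Q(\theta_t)$. The mean of $B_t$ is
still distorted when its window contains a change. The next lemma shows that the
squared jumps of $f_t$ can nevertheless be estimated without accumulating bias.

\begin{lemma}\label{lem:jump}
Assume (B.1). For $t>w$, put $Y_t=2B_{t-w-1}(B_{t-1}-B_t)$. Then
\[
\e Y_t=(f_{t+1}-f_t)^2+r_t-r_{t+1}
\]
for a sequence $(r_t)$ with $|r_t|\le5\|B\|_\infty^2$.
\end{lemma}

\begin{proof}
Call $B_t$ \emph{intact} if steps $t+1,\ldots,t+w$ lie in one regime, and
\emph{broken} otherwise. If $B_t$ is intact, Lemma \ref{lem:cycle} gives
$\e[B_t\mid S_0,\ldots,S_t]=f_{t+1}=f_{t+w}$. Put
$\alpha_s=(\e B_s-f_{s+w})f_{s+w}$, which vanishes if $B_s$ is intact. Put
$\beta_u=\e[B_{u-w}B_u]-f_{u+1}^2$ if $B_u$ is broken, and $\beta_u=0$
otherwise. We claim that
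\begin{equation}\label{eq:pair}
\e[B_sB_u]=f_{s+w}f_{u+1}+\alpha_s+\beta_u\qquad\text{for }u-s\in\{w,w+1\}.
\end{equation}

Suppose first that $B_u$ is intact. Then $\e[B_sB_u]=(\e B_s)f_{u+1}$, which
gives \eqref{eq:pair} if $B_s$ is also intact. If $B_s$ is broken, a regime
begins at one of the steps $s+2,\ldots,s+w$. It has length at least $2w$, so it
contains steps $s+w$ and $u+1$. Thus $f_{u+1}=f_{s+w}$, and \eqref{eq:pair}
holds again.

Suppose next that $B_u$ is broken. A regime then ends at one of the steps
$u+1,\ldots,u+w-1$. It has length at least $2w$, so it contains steps
$u-w,\ldots,u+1$. Call its mechanism $\theta$. We get $\alpha_s=0$ and
$f_{s+w}=f_{u+1}$, so \eqref{eq:pair} holds for $s=u-w$ by the definition of
$\beta_u$. For $s=u-w-1$, let the row vector $\eta$ be the law of $S_{u-w-1}$,
and let $v(x)=\e[B_u\mid S_u=x]$. By Lemma \ref{lem:cycle},
\[
\e[B_{u-w-1}B_u]=\eta K_\theta T_\theta v=\eta T_\theta K_\theta v=\e[B_{u-w}B_u].
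\]
This proves \eqref{eq:pair}.

Taking $s=t-w-1$ and $u\in\{t-1,t\}$ gives
$\e Y_t=2f_{t-1}(f_t-f_{t+1})+2\beta_{t-1}-2\beta_t$. If $f_t\ne f_{t+1}$, then
$f_{t-1}=f_t$ by persistence. So the first term equals
\[
2f_t(f_t-f_{t+1})=(f_{t+1}-f_t)^2+f_t^2-f_{t+1}^2 .
\]
Take $r_t=f_t^2+2\beta_{t-1}$.
\end{proof}

\subsection{Consistent Estimation with Time-Aware PC}

For a statement $\sigma$ about the window, $\mu_\sigma(P)$ is the average of
$\delta(P)^2$ over the finitely many quadratic forms
\[
\delta(P)=P(x,y,z)P(x',y',z)-P(x,y',z)P(x',y,z).
\]
For each such $\delta$, apply the preceding lemmas to $Q=\delta(P)$, to
$Q=P(e)$, and to $Q=\delta(P)P(e)$, for all arcs $e$. The resulting functions
$f_Q$ form a scalar and two vectors,
\[
D=\theta^\Gamma Z^2\delta(P_\theta),\qquad F=\theta^\Gamma ZP_\theta,\qquad
H=\theta^\Gamma Z^3\delta(P_\theta)P_\theta .
\]
Let $B^D_t$ be the statistic $B_t$ for $D$. Let $Y^F_t$ and $Y^H_t$ be the sums
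of the statistics $Y_t$ over the coordinates of $F$ and of $H$. Write $\av_I$
for the average over $t\in I$. Put $I_n=\{w+1,\ldots,n-w\}$ and
$\ell=\lfloor n^{1/8}\rfloor$. We reject $\sigma$ if, for some $\delta$, one of
the following holds.
\begin{enumerate}
\item[(T.1)] $\av_{I_n}Y_t^H>n^{-1/3}$.
\item[(T.2)] On some interval $I\subseteq I_n$ of length $\ell$, both
$\av_IY^F_t\le\ell^{-1/3}$ and $|\av_IB_t^D|>\ell^{-1/12}$.
\end{enumerate}
The first rule detects dependence in mechanisms that keep changing. The second
detects it in a stretch where the mechanism is almost constant.

\begin{theorem}[Consistency of Time-Aware PC]\label{thm:tpc}
Assume (B.1) and (B.2). Almost surely, for all large $n$, this test accepts
$\sigma$ if $\mu_\sigma(P_{\theta_t})=0$ for all $t$, and rejects $\sigma$ if
$\liminf_nn^{-1}\sum_{t\le n}\mu_\sigma(P_{\theta_t})>0$. If (B.3) also holds,
PC on $W$ with these tests is strongly consistent for $G_{CPDAG}$, and hence for
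its rolled graph.
\end{theorem}

\begin{proof}
Write $\Delta a_t=a_{t+1}-a_t$, $F_t=F(\theta_t)$ and $H_t=H(\theta_t)$.

\emph{Step 1: concentration.} By (B.2), every product of $\tau$ consecutive
transition matrices has all entries at least $\kappa^\tau$. So the chain forgets
its state at a uniform geometric rate. Conditioning one of our statistics on the
past at a distance of order $\log^2n$ therefore changes its mean by $O(1/n)$.

Apply Lemma \ref{lem:azuma} with $r=\lceil\log^2n\rceil$ and $x=|I|^{3/5}$, to
$I=I_n$ and to each of its subintervals of length $\ell$. The total failure
probability is at most $Cn\exp(-\ell^{1/5}/(C\log^2n))$, which is summable. With
Lemma \ref{lem:jump}, we obtain almost surely, uniformly over these intervals,
\begin{equation}\label{eq:Y}
\av_IY^F_t=\av_I\|\Delta F_t\|^2+O(|I|^{-2/5}),\qquad
\av_IY^H_t=\av_I\|\Delta H_t\|^2+O(|I|^{-2/5}).
\end{equation}
The conditional mean of $B_t^D$ given $S_t$ is multilinear in
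$\theta_{t+1},\ldots,\theta_{t+w}$. It equals $D(\theta_t)$ when all of these
equal $\theta_t$. Hence
$|\e B^D_t-D(\theta_t)|\le C\sum_{s=t}^{t+w-1}\|\Delta\theta_s\|$, and so
\begin{equation}\label{eq:B}
|\av_IB^D_t-\av_ID(\theta_t)|\le C\av_I\|\Delta\theta_t\|+O(|I|^{-2/5}).
\end{equation}

\emph{Step 2: inversion.} On the compact set of mechanisms satisfying (B.2), the
quantities $\theta^\Gamma$, $Z(\theta)$ and $P_\theta(e)$ lie between positive
constants. For a vector $y$ indexed by arcs, let
$\Psi(y)(e)=y(e)/\sum_{e'}y(e')$, where $e'$ ranges over the arcs with the same
origin as $e$. Then $\Psi(F(\theta))=\theta$, and $\Psi(H(\theta))=\theta$
whenever $H(\theta)\ne0$. The map $\Psi$ is Lipschitz on every compact box of
vectors whose entries are all positive or all negative.

\emph{Step 3: the statement holds in every regime.} Here $D(\theta_t)=0$ and
$H_t=0$ for all $t$. By \eqref{eq:Y}, (T.1) fails for large $n$. Suppose that
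$\av_IY^F_t\le\ell^{-1/3}$ on an interval of length $\ell$. Then \eqref{eq:Y},
Step 2 and the Cauchy--Schwarz inequality give
$\av_I\|\Delta\theta_t\|\le C\ell^{-1/6}$. By \eqref{eq:B},
$|\av_IB_t^D|\le C\ell^{-1/6}$. So (T.2) also fails for large $n$.

\emph{Step 4: the statement fails on average.} There is $c>0$ such that, for
each large $n$, some $\delta$ satisfies
$\sum_{t\le n}\delta(P_{\theta_t})^2\ge cn$. Suppose that (T.1) fails for this
$\delta$. Then $\sum_{t\in I_n}\|\Delta H_t\|^2\le2n^{2/3}$ by \eqref{eq:Y}.

Since $|\delta|\le1$, at least $cn/2$ times satisfy
$\delta(P_{\theta_t})^2\ge c/2$. Split $I_n$ into intervals of length $\ell$ and
a shorter remainder. At least $cn/(3\ell)$ of these intervals contain such a
time. One of them, say $I$, containing such a time $t_0$, therefore satisfies
\[
\av_I\|\Delta H_t\|^2\le Cn^{-1/3},\qquad\text{and hence}\qquad
\sum_{t\in I}\|\Delta H_t\|\le C\ell n^{-1/6}\to0 .
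\]
The entries of $H_{t_0}$ have a common sign and are bounded away from zero. For
large $n$, the same then holds for $H_t$ and $H_{t+1}$ for all $t\in I$. By Step
2, both displayed bounds hold with $\theta_t$ in place of $H_t$.

Since $F$ and $D$ are polynomials, \eqref{eq:Y} now gives
$\av_IY_t^F=O(\ell^{-2/5})$, and \eqref{eq:B} gives
$\av_IB_t^D=D(\theta_{t_0})+o(1)$. As $|D(\theta_{t_0})|$ is bounded away from
zero, (T.2) holds.
\end{proof}

\begin{remark}
The first assertion of Theorem \ref{thm:tpc} involves no graph. It supplies a
conditional independence oracle to any constraint-based method on the window,
such as FCI \cite{sgs} or PCMCI$^+$ \cite{runge}.
\end{remark}

\subsection{The Regime Length Must Grow Linearly in \boldmath$N$}

\begin{theorem}\label{thm:lower}
Let $m\ge4$, $\mathcal X=\{-1,1\}^2\times\mathbb Z_m$ and $\tau=1$, so that
$N=4m$. Let $W$ be one time slice. If $8N$ is replaced in (B.1) by any
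$L\le N/4-3$, then no estimator of $G_{CPDAG}$ is consistent in probability
under (B.1)--(B.3), even with known change points.
\end{theorem}

\begin{proof}
Choose distinct $z_*,z_1,\ldots,z_{m-2}\in(0,1)$, and write
\[
A(z)=\epsilon(1-z)\prod_{i=1}^{m-2}(z-z_i)=\sum_{k=0}^{m-1}a_kz^k ,
\]
with $\epsilon>0$ so small that all $|a_k|\le1/2$. For $z\in(0,1)$, define a
mechanism $\theta^{(z)}$ as follows. Given $X_{t-1,3}=k$, the pair
$(X_{t1},X_{t2})$ has law $(1+a_kx_1x_2)/4$. Independently, $X_{t3}$ equals
$k+1$ with probability $z$, equals $0$ with probability $(1-z)/2$, and is drawn
uniformly otherwise.

The stationary law of the third coordinate gives $k\in\{0,\ldots,m-1\}$ the mass
\[
\frac{(1-z)z^k}{2(1-z^m)}+\frac1{2m}.
\]
Since $\sum_ka_k=A(1)=0$, the stationary covariance of the first two coordinates
is $(1-z)A(z)/(2(1-z^m))$. They are thus independent at each $z_i$ and dependent
at $z_*$.

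From any initial state, the probability of any path of $L$ steps is a polynomial
in $z$ of degree at most $L\le m-3$. Lagrange interpolation gives numbers $l_i$,
with sum $1$, such that $g(z_*)=\sum_il_ig(z_i)$ for every such polynomial $g$.
For small $\eta>0$, the probability measures
\[
\Pi_0=\sum_i\frac1{m-2}\,\delta_{z_i},\qquad
\Pi_1=\eta\,\delta_{z_*}+\sum_i\Big(\frac1{m-2}-\eta l_i\Big)\delta_{z_i},
\]
where $\delta_z$ is a point mass, therefore give the same mixture of $L$-step
path laws from every state.

Divide time into blocks of length $L$. On even blocks use $\theta^{(z)}$, with
$z$ drawn independently from $\Pi_0$ under the first prior and from $\Pi_1$
under the second. On odd blocks, sample independently from a fixed positive law
that is faithful to $1\to3\leftarrow2$; such a law exists by \cite{meekfaith}.
The two priors give the same law of the data.

The only d-separation in $1\to3\leftarrow2$ is $(1,2\mid\emptyset)$. So under
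the first prior the sequence is faithful on average to this DAG. Under the
second, $z_*$ almost surely occurs with positive frequency, and the sequence is
faithful on average to a complete DAG. Apply Lemma \ref{lem:mix}.
\end{proof}

\section{Common Time Series Models}\label{sec:lagone}

In first-order vector autoregressions and recurrent networks with independent
noise coordinates, all effects act at lag one. For such models an absolute
regime length suffices, and the state space may be continuous.

Let $\bm X_t$ be a Markov process whose step $t$ has transition density
\[
\theta_t(x,y)=\prod_{j=1}^p\theta_{tj}(y_j\mid x).
\]
Fix $i$ and $j$. Let $a,b$ be states that differ only in coordinate $i$, and let
$u,v$ be states that differ only in coordinate $j$. Put
\[
R_t=\frac{\theta_t(a,v)\theta_t(b,u)}{\theta_t(a,u)\theta_t(b,v)},\qquad
\mu_{ij}(\theta_t)=\int\{\theta_t(a,v)\theta_t(b,u)-\theta_t(a,u)\theta_t(b,v)\}^2d\nu ,
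\]
where the integral is over the free coordinates of $a,b,u,v$. Only the factors
$\theta_{tj}$ survive in $R_t$. For positive continuous $\theta_t$, it follows
that $\mu_{ij}(\theta_t)=0$ exactly when $\theta_{tj}(\cdot\mid a)$ and
$\theta_{tj}(\cdot\mid b)$ are always proportional, and hence equal. This says
that $i$ is not a parent of $j$ at time $t$. We assume the following.
\begin{enumerate}
\item[(C.1)] $(\theta_t)$ is $26$-persistent.
\item[(C.2)] The $\theta_t$ are bounded by $M$, are $\beta$-H\"older in $(x,y)$
with constant $M$, and are bounded below by a fixed positive continuous
function.
\item[(C.3)] Almost surely, $\limsup_nn^{-1}\sum_{t\le n}\|\bm X_t\|<\infty$.
\item[(C.4)] If $i\to j$ is an edge of the rolled graph $G_R$, then
$\liminf_nn^{-1}\sum_{t\le n}\mu_{ij}(\theta_t)>0$. Otherwise
$\mu_{ij}(\theta_t)=0$ for all $t$.
\end{enumerate}
The graph $G_R$ may have cycles and self-loops. Faithfulness is not assumed,
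since (C.4) only asks that each edge be active on average.

Fix a further state $o$. For a \emph{source} $s\in\{a,b\}$ and a \emph{target}
$y\in\{u,v\}$, the \emph{slot} $sy$ is the path $o\to s\to y\to o$. A
\emph{word} $\omega=(\omega_0,\ldots,\omega_{27})$ is a concatenation of nine
slots. We place it so that the middle slot passes from source to target at step
$t$, and give it the weight
\[
\wt_t(\omega)=\prod_{r=1}^{27}\theta_{t-14+r}(\omega_{r-1},\omega_r).
\]
On each side of the middle slot, group the four slots into an inner pair and an
outer pair. The following table describes four successive exchanges between the
middle slot and one pair on each side.
\[
\begin{array}{cc|c|cc}
\multicolumn{2}{c|}{\text{left pair}}&\text{middle}&\multicolumn{2}{c}{\text{right pair}}\\
\hline
bv&au&av&bu&av\\
av&au&bv&bu&av\\
av&au&bu&bv&av\\
av&bu&au&bv&av\\
av&bu&av&bv&au
\end{array}
\]
We define fifteen words.
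\begin{itemize}
\item The word $\omega^*$ has middle slot $av$ and all four pairs equal to
$(bv,au)$.
\item The words $\omega^0,\ldots,\omega^4$ have the rows of the table as their
inner pairs and middle slot. Both outer pairs equal $(bv,au)$.
\item The word $\tilde\omega^0$ has middle slot $av$, both left pairs $(bv,au)$,
and both right pairs $(bu,av)$. Performing the four exchanges on the inner
pairs, and then on the outer pairs, gives
$\tilde\omega^1,\ldots,\tilde\omega^8$.
\end{itemize}
For a function $g$ on words, put
\[
\Lambda g=\sum_{k=0}^8(-1)^kg(\tilde\omega^k)-2\sum_{k=0}^4(-1)^kg(\omega^k)+g(\omega^*).
\]

\begin{lemma}\label{lem:swap}
Under (C.1), $\Lambda\wt_t=\wt_t(\omega^*)(R_t-1)^2$.
\end{lemma}

\begin{proof}
The regime of step $t$ has at least $26$ steps. So it contains either all of the
steps $t-13,\ldots,t$ or all of the steps $t,\ldots,t+13$.

The odd-numbered exchanges swap the middle slot with a left slot that has the
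same target. They only permute transitions among steps $t-13,\ldots,t$. The
even-numbered exchanges swap it with a right slot that has the same source. They
only permute transitions among steps $t,\ldots,t+13$.

In the first case, the odd-numbered exchanges preserve the weight. The two
alternating sums then reduce to $\wt_t(\tilde\omega^8)$ and $\wt_t(\omega^4)$.
These words are obtained from $\omega^*$ by replacing two left pairs, or one,
with $(av,bu)$. Each replacement occurs within the regime of step $t$, and so
multiplies the weight by $R_t$.

In the second case, the even-numbered exchanges preserve the weight. The sums
reduce to $\wt_t(\tilde\omega^0)$ and $\wt_t(\omega^0)$. These words are
obtained from $\omega^*$ by replacing two right pairs, or one, with $(bu,av)$.
Again each replacement multiplies the weight by $R_t$. In both cases
$\Lambda\wt_t=\wt_t(\omega^*)(R_t^2-2R_t+1)$.
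\end{proof}

With the normalized cell indicators $e_\xi$ of Section 3.2.2, define
\[
U_t=\int\Lambda\Big(\omega\mapsto\prod_{r=0}^{27}e_{\omega_r}(\bm X_{t-14+r})\Big)
\,d\nu(o,a,b,u,v),\qquad
\hat\mu_{ij,n}=\frac1n\sum_{t=16}^{n-13}U_t .
\]

\begin{theorem}\label{thm:lagone}
Under (C.1)--(C.4), the graph with edges
$\{i\to j:\hat\mu_{ij,n}>1/\log n\}$ is a strongly consistent estimator of
$G_R$.
\end{theorem}

\begin{proof}
Given the past up to time $t-15$, the mean of each product in $U_t$ is the
average of the path density over a product of cells. By (C.2), it equals
$\theta_{t-14}(\bm X_{t-15},o)\wt_t(\omega)+O(J_n^{-\beta})$, uniformly. By
Lemma \ref{lem:swap}, the conditional mean of $U_t$ is $A_t+O(J_n^{-\beta})$,
where
\[
A_t=\int\theta_{t-14}(\bm X_{t-15},o)\,\wt_t(\omega^*)\,(R_t-1)^2\,d\nu\ \ge0 .
\]
Also $|U_t|\le20J_n^{28p}=n^{o(1)}$. Lemma \ref{lem:azuma}, with $r=28$ and
$x=n^{2/3}$, gives almost surely
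\[
\hat\mu_{ij,n}=\frac1n\sum_{t=16}^{n-13}A_t+o(1/\log n).
\]
If $i\to j$ is not an edge, then $A_t=0$ for all $t$, and the edge is eventually
omitted.

Otherwise, let $c>0$ be the lower limit in (C.4). The integrand defining
$\mu_{ij}(\theta_t)$ is at most $M^4\min\{1,(R_t-1)^2\}$. Choose a compact set
of values of $(o,a,b,u,v)$ whose complement has $\nu$-measure at most
$c/(4M^4)$. By (C.3), there is almost surely a radius $\varrho$ such that the
times with $\|\bm X_{t-15}\|>\varrho$ have upper density at most $c/(4M^4)$. On
the compact set, and at all other times, (C.2) bounds
$\theta_{t-14}(\bm X_{t-15},o)\wt_t(\omega^*)$ below by some $\eta>0$. Hence
$\liminf_n\hat\mu_{ij,n}\ge\eta c/(2M^4)>0$.
\end{proof}

\begin{example}[VAR processes and recurrent networks]
Let
\[
\bm X_t=A^{(t)}\bm X_{t-1}+W^{(t)}\phi(\bm X_{t-1})+c^{(t)}
+\operatorname{diag}(s^{(t)})\bm\epsilon_t .
\]
Here the $\bm\epsilon_t$ are independent standard Gaussian vectors, and $\phi$
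is a bounded, Lipschitz, nonconstant function applied to each coordinate. Let
the parameters be any $26$-persistent sequence in a compact set on which
$\|A\|_{\rm op}<1$ and $s>0$.

Condition (C.2) follows from the form of the Gaussian density. Condition (C.3)
follows from the law of large numbers, since
$\|\bm X_t\|\le\lambda\|\bm X_{t-1}\|+C(1+\|\bm\epsilon_t\|)$ for some
$\lambda<1$. The function $\mu_{ij}$ is continuous in the parameters and
vanishes exactly when $A_{ji}=W_{ji}=0$. So the wiring is recovered whenever
every edge satisfies
\[
\liminf_n\frac1n\sum_{t\le n}\big\{(A^{(t)}_{ji})^2+(W_{ji}^{(t)})^2\big\}>0 .
\]
\end{example}

\section{Conclusion}

We have shown that a causal graph can be learned from one trajectory even when
none of its mechanisms can be learned. The mechanisms may change a linear number
of times, all at once, at unknown times, and without ever recurring. For
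contemporaneous interactions the exact requirement is four observations per
regime, whether or not the change points are known. For finite-state Markov
series, recovering the equilibrium conditional independences requires regimes
whose length is of the order of the number of states. For lag-one effects an
absolute constant suffices.

Theorem \ref{thm:gauss} has a polynomial sample size. The tests of Sections
\ref{sec:tpc} and \ref{sec:lagone} count rare patterns, and we claim only their
consistency. The constants $8$ and $26$ have not been optimized. We leave open
whether an absolute regime length identifies the structural edges of
continuous-state models that have several lags, or that combine lagged and
contemporaneous effects.

\appendix
\section{A Concentration Inequality}

The following is a standard form of the Azuma--Hoeffding inequality.

\begin{lemma}\label{lem:azuma}
Let $(\xi_t)$ be adapted to a filtration $(\mathcal F_t)$, taken to be trivial
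at negative times, and let $|\xi_t|\le b$. For an integer $r\ge1$, a number
$x>0$ and a sum over at most $n$ indices,
\[
\pr\Big(\Big|\sum_t\big(\xi_t-\e[\xi_t\mid\mathcal F_{t-r}]\big)\Big|\ge x\Big)
\le2\exp\Big(-\frac{x^2}{2rnb^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $M_a$ be the part of the sum with $t\equiv a\pmod r$, and let $n_a$ be its
number of terms. These terms are martingale differences whose conditional ranges
have length at most $2b$. Hoeffding's lemma gives
$\e e^{\lambda M_a}\le e^{\lambda^2n_ab^2/2}$ for all real $\lambda$. By
H\"older's inequality,
\[
\e e^{\lambda\sum_aM_a}\le\prod_a\big(\e e^{r\lambda M_a}\big)^{1/r}
\le e^{r\lambda^2nb^2/2}.
\]
The Chernoff bound completes the proof.
\end{proof}

\end{document}
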